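# Limits of non-gradient directions for a multiple-set split feasibility problem with three or more sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a searching direction other than the gradient can speed up projection methods for the multiple-set split feasibility problem. We treat the case where the matrix is the identity and the $m$ sets are subspaces with error bound constant $\kappa\ge6$, taking the worst case over all dimensions. For two subspaces, over-relaxation is known to reduce the iteration count from order $\kappa^2$ to order $\kappa$. We prove that this fails for every $m\ge3$. A process built from reflections and convex combinations, with any order, parameters and memory, gains at most the factor $m/(m-2)$ over the gradient method as $\kappa\to\infty$, and this factor is sharp. We also determine, up to absolute constants, the complexity when affine combinations of bounded total weight are allowed. Finally, for continuous, scale-invariant, stationary one-point iterations with $s$ rounds of projections per step and coefficients depending on inner products, the best contraction factor is $1-\Theta(s^2/\kappa^2)$ when $s/\kappa$ is small. A gradient process attains this order.

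**MSC:** 47H09; 47J25; 65F10; 90C60

**Keywords:** multiple-set split feasibility problem; over-relaxation; accelerated iterative algorithm; convergence rate; lower bound

## 1 Introduction

Let $C_1,\dots,C_t\subseteq\Re^N$ and $Q_1,\dots,Q_r\subseteq\Re^M$ be nonempty closed convex sets, and let $A$ be an $M\times N$ matrix. The multiple-set split feasibility problem (MSSFP) asks for a point $x$ with

$$x\in\bigcap_{i=1}^tC_i,\qquad Ax\in\bigcap_{j=1}^rQ_j. \tag{1.1}$$

Censor *et al.* [1] introduced it as a model for radiation therapy planning. They solved it by gradient steps on the proximity function

$$p(x)=\frac12\sum_{i=1}^t\alpha_i\|x-P_{C_i}x\|^2+\frac12\sum_{j=1}^r\beta_j\|Ax-P_{Q_j}Ax\|^2 .$$

Dang and Xue [2] replaced $\nabla p$ by a direction that is not a gradient, in order to converge faster. They proved convergence and observed a speed-up in experiments. Many other methods also depart from the gradient [3–8]. How much can such a direction gain?

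We study this question for $A=I$, so that ill-conditioning comes only from the relative position of the $m=t+r$ sets. Let $\kappa$ be the error bound constant of Definition 2.1. The gradient method, with step size close to $2$, has a rate close to $1-2/\kappa^2$.

For two subspaces one can do far better. Fält and Giselsson [9] showed that alternating projections, over-relaxed by $2/(1+\sin\theta)$, have asymptotic rate $(1-\sin\theta)/(1+\sin\theta)$, where $\theta$ is the Friedrichs angle. This rate is at most $1-c/\kappa$. The method is stationary, stores one point, and uses relaxation parameters in $(0,2)$. It is the geometric form of Young's successive over-relaxation [10]. See [11] for recent work on two subspaces.

We show that this acceleration is peculiar to two sets. For $m\ge3$ subspaces and $\kappa\ge6$, in the worst case over all dimensions, we prove the following.

1. Every process formed from reflections and affine combinations can be compared with a gradient process having the same coefficients, at the cost of a bounded factor in $\kappa$ (Theorem 3.1).
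2. If only convex combinations are used, the best rate per round is $1-(\frac{2m}{m-2}+o(1))\kappa^{-2}$. This holds even if the order and the parameters are chosen with full knowledge of the problem (Theorem 3.2).
3. If the absolute values of the coefficients may sum to $\Lambda$, halving the error takes $\Theta(\kappa+\kappa^2/\log(2\Lambda))$ rounds (Theorem 3.3).
4. A continuous stationary iteration with $s$ rounds per step, whose coefficients depend on normalized inner products, cannot contract faster than $1-O(s^2/\kappa^2)$, however large its coefficients are (Theorem 3.4).

The lower bounds apply a fortiori to general convex sets. The matching upper bounds are proved for subspaces.

Earlier sharp bounds concern particular methods, such as simultaneous projections [12] and cyclic projections [13]. The oracle bounds of Woodworth and Srebro [14] cover all methods, so they cannot exceed the complexity of accelerated ones. Arjevani *et al.* [15] bound stationary linear first-order iterations through characteristic polynomials, an idea we also use. The two-subspace example shows that such bounds need not extend to methods that use the projections separately. Ryu [16] proved that three monotone operators admit no resolvent splitting without lifting. For consistent feasibility problems convergent methods of that form do exist, and our obstruction concerns their speed.

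Section 2 collects notation and classical inequalities. Section 3 describes the processes and proves the results. Section 4 applies them to known algorithms, and Section 5 concludes.

## 2 Preliminaries

From now on $A=I$, and the sets in (1.1) are linear subspaces $U_1,\dots,U_m$ with intersection $S$. We give each the weight $1/m$ in $p$. Put

$$R_i=2P_{U_i}-I,\qquad G=\frac1m\sum_{i=1}^mR_i=I-2\nabla p .$$

Each $R_i$ is symmetric and orthogonal, so $-I\preceq G\preceq I$. A *gradient process* is one whose iterates are $f(G)x^0$ for polynomials $f$ with $f(1)=1$.

**Definition 2.1** The family $U_1,\dots,U_m$ is *$\kappa$-regular* if

$$\operatorname{dist}(x,S)^2\le\frac{\kappa^2}{m}\sum_{i=1}^m\operatorname{dist}(x,U_i)^2=2\kappa^2p(x)\quad\text{for all }x.$$

Equivalently, $G\preceq\lambda I$ on $S^\perp$, where $\lambda:=1-2/\kappa^2$.

Throughout, $m\ge3$ and $\kappa\ge6$. Then $2\sqrt{m-1}/m<\lambda<1$, so there is a unique $\rho\in(1/\sqrt{m-1},1)$ with

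$$(m-1)\rho+\rho^{-1}=m\lambda. \tag{2.1}$$

This equation can be written as $2/\kappa^2=(1-\rho)(m-1-\rho^{-1})/m$. Since $(m-1-\sqrt{m-1})/m>1/6$, it gives

$$1-\rho\le\frac{12}{\kappa^2},\qquad 1-\rho=\frac{2m}{m-2}\,\kappa^{-2}+O(\kappa^{-4}). \tag{2.2}$$

A *word* is a finite sequence $w=i_1\cdots i_k$ from $\{1,\dots,m\}$ in which neighboring letters differ. We write $|w|=k$ and $R_w=R_{i_1}\cdots R_{i_k}$. Let $W_n$ be the set of words of length at most $n$, including the empty word $\emptyset$. Since $R_i^2=I$, every product of at most $n$ reflections equals $R_w$ for some $w\in W_n$.

For a polynomial $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Let $T_d$ be the Chebyshev polynomial of degree $d$.

**Lemma 2.1** (see [17]) *Let $g$ be a real polynomial of degree at most $d$.*

(i) $\max_{[0,1]}|g'|\le2d^2\max_{[0,1]}|g|$.

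(ii) *If $0<2\delta\le h$, then $|g(1)|\le\exp(d\sqrt{8\delta/h})\max_{[1-h,1-\delta]}|g|$.*

(iii) *$\|T_d\|_1\le3^d$, and $T_d(1+x)\ge1+d^2x$ for $x\ge0$. For $0\le x\le1/2$, also $T_d(1+x)\ge\frac12\exp(d\sqrt{x/2})$.*

Part (i) is Markov's inequality. Part (ii) is the extremal growth property of $T_d$, combined with $T_d(1+x)\le\exp(d\sqrt{2x})$. Part (iii) follows from the recurrence and the closed form of $T_d$.

## 3 Algorithms and their convergence rates

### 3.1 Two classes of iterative processes

**Algorithm 3.1** (General process) Start from a point $x^0$, which has weight $1$. In each round:

- Apply any of the reflections $R_i$ to any of the points already formed. A reflected point keeps its weight.
- Form any affine combinations $\sum_lc_ly_l$, with $\sum_lc_l=1$, of available points. If $y_l$ has weight $\Lambda_l$, the combination has weight $\sum_l|c_l|\Lambda_l$.

The choices may be adaptive or random, and they may use complete knowledge of the subspaces. Every point of weight at most $\Lambda$ formed within $n$ rounds lies in

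$$K(n,\Lambda)=\Bigl\{\sum_{w\in W_n}a_wR_wx^0:\ \sum_wa_w=1,\ \sum_w|a_w|\le\Lambda\Bigr\}.$$

Conversely, every point of this set can be formed in that way.

A process that uses only convex combinations has weight $1$, and we call it a *relaxation process*. The name comes from the identity

$$y+\tau(P_{U_i}y-y)=(1-\tau/2)y+(\tau/2)R_iy,\qquad\tau\in[0,2].$$

The second class allows arbitrary weights but keeps only one point between steps.

**Algorithm 3.2** (Stationary process of depth $s$) Iterate $x^{k+1}=\Phi(x^k)$, where $\Phi(0)=0$ and

$$\Phi(x)=\sum_{w\in W_s}a_w(x)R_wx,\qquad\sum_wa_w(x)=1\qquad(x\ne0).$$

We require two conditions:

(1) The coefficients $a_w(x)$ depend on $x$ only through the numbers $\langle R_vx,R_{v'}x\rangle/\|x\|^2$, where $v$ and $v'$ are words.

(2) The map $\Phi$ is continuous outside $S$.

The coefficients themselves need not be bounded or continuous, and their rule may be tuned to the given subspaces. Constant coefficients always satisfy both conditions.

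### 3.2 Reduction to gradient processes

The next construction realizes Haagerup's positive definite function $z^{|w|}$ [18]. It is a truncated version, for products of reflections, of the representations of Pytlik and Szwarc [19]. We need to show that it also satisfies the error bound.

**Lemma 3.1** *Let $n\ge1$ and $z\in[-1,\rho]$. There is a $\kappa$-regular family of $m$ subspaces of a finite-dimensional space, with $S=\{0\}$, and a unit vector $e$ such that*

$$\langle R_we,e\rangle=z^{|w|}\quad\text{for all }w\in W_n. \tag{3.1}$$

*Proof* Take an orthonormal basis $(e_w)_{w\in W_n}$. Put $e=e_\emptyset$ and $\sigma=\sqrt{1-z^2}$. For each letter $i$, define

$$R_ie_\emptyset=ze_\emptyset+\sigma e_i,\qquad R_ie_i=\sigma e_\emptyset-ze_i .$$

Let $w$ be a nonempty word that does not begin with $i$. If $|w|<n$, let $R_i$ exchange $e_w$ and $e_{iw}$. If $|w|=n$, put $R_ie_w=-e_w$. These rules cover every basis vector exactly once. Thus $R_i$ is symmetric and orthogonal, and it is the reflection in its fixed subspace $U_i$.

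We claim that $R_we-z^{|w|}e$ is a combination of the vectors $e_v$, where $v$ runs over the nonempty prefixes of $w$. This is clear for $w=\emptyset$. Suppose it holds for $w$, and let $iw\in W_n$. The nonempty prefixes $v$ of $w$ do not begin with $i$ and are shorter than $n$, so $R_ie_v=e_{iv}$. Together with $R_ie=ze+\sigma e_i$, this proves the claim for $iw$. Hence (3.1) holds.

It remains to prove $G\preceq\lambda I$, which gives both $S=\{0\}$ and regularity. By continuity we may assume $z>-1$. Equation (2.1) gives

$$\lambda-\rho=\frac{1-\rho^2}{m\rho}>0,\qquad\frac{1-\lambda\rho}{\lambda-\rho}=(m-1)\rho .$$

Put $q=1/((m-1)\rho)$, and define a positive vector $h$ by

$$h_\emptyset=\frac{\sigma}{\lambda-z},\qquad h_w=q^{|w|-1}\quad(w\neq\emptyset).$$

We check that $Gh\le\lambda h$ in each coordinate. At the empty word, $(Gh)_\emptyset=zh_\emptyset+\sigma=\lambda h_\emptyset$. For $|w|\ge2$,

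$$m(Gh)_w\le\bigl(q^{-1}+(m-1)q\bigr)h_w=m\lambda h_w .$$

The sign changes at $|w|=n$ only decrease the left side. For $|w|=1$,

$$m(Gh)_w\le\sigma h_\emptyset-z+(m-1)q=\frac{1-\lambda z}{\lambda-z}+\frac1\rho\le(m-1)\rho+\frac1\rho=m\lambda .$$

Here we used that $(1-\lambda z)/(\lambda-z)$ is increasing for $z<\lambda$.

The off-diagonal entries of $G$ are nonnegative. The inequality $2x_vx_w\le x_v^2h_w/h_v+x_w^2h_v/h_w$ therefore yields

$$\langle Gx,x\rangle\le\sum_w\frac{(Gh)_w}{h_w}x_w^2\le\lambda\|x\|^2 . \qquad\square$$

The construction needs three sets. For $m=2$, equation (2.1) would force $\lambda\ge1$. The underlying reason is that the words form a line when $m=2$ and an exponentially growing tree when $m\ge3$.

For $1\le\Lambda<\infty$, define the best worst-case error of Algorithm 3.1 by

$$E(n,\Lambda)=\sup\ \min_{x\in K(n,\Lambda)}\frac{\operatorname{dist}(x,S)}{\operatorname{dist}(x^0,S)} .$$

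The supremum runs over all $\kappa$-regular families of $m$ subspaces, in all finite dimensions, and all $x^0\notin S$. Let $\mathcal F(n,\Lambda)$ be the compact convex set of real polynomials with $\deg f\le n$, $f(1)=1$ and $\|f\|_1\le\Lambda$.

**Theorem 3.1** *For $m\ge3$, $\kappa\ge6$, $n\ge1$ and $\Lambda\ge1$,*

$$\min_{f\in\mathcal F(n,\Lambda)}\ \max_{[-1,\rho]}|f|\ \le\ E(n,\Lambda)\ \le\ \min_{f\in\mathcal F(n,\Lambda)}\ \max_{[-1,\lambda]}|f| .$$

*The upper bound is achieved by a gradient process.*

*Proof* Each power $G^k$ is an average of products of $k$ reflections. Hence $f(G)x^0\in K(n,\Lambda)$ for $f\in\mathcal F(n,\Lambda)$. The operator $f(G)$ fixes $S$, and the spectrum of $G$ on $S^\perp$ lies in $[-1,\lambda]$. This gives the upper bound.

For the lower bound, let $\varepsilon\ge0$ be smaller than the left side. By compactness, there are $z_1,\dots,z_J\in[-1,\rho]$ with $\max_j|f(z_j)|>\varepsilon$ for all $f\in\mathcal F(n,\Lambda)$. The expression $\sum_j\omega_jf(z_j)^2$ is convex in $f$ and linear in $\omega$. By the minimax theorem, some probability vector $\omega$ satisfies

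$$\sum_j\omega_jf(z_j)^2>\varepsilon^2\quad\text{for all }f\in\mathcal F(n,\Lambda).$$

Take the orthogonal sum of the families of Lemma 3.1 for $z_1,\dots,z_J$. It is $\kappa$-regular and has $S=\{0\}$. Let $e^{(j)}$ be the distinguished vector of the $j$th summand, and put $x^0=\sum_j\sqrt{\omega_j}\,e^{(j)}$.

If $x=\sum_wa_wR_wx^0\in K(n,\Lambda)$, then $f(z)=\sum_wa_wz^{|w|}$ belongs to $\mathcal F(n,\Lambda)$. By (3.1),

$$\|x\|^2\ge\sum_j\langle x,e^{(j)}\rangle^2=\sum_j\omega_jf(z_j)^2>\varepsilon^2 . \qquad\square$$

**Remark 3.1** These instances defeat all choices at once, and their dimension is exponential in $n$. Against one deterministic process that learns about the sets only through $L$ reflections, dimension $L+1$ suffices.

To see this, answer its queries from the large instance. Embed the span of $x^0$ and the answers isometrically in $\Re^{L+1}$, adding at most one coordinate per answer. Let $V$ be the final span, and replace $U_i$ by the image of $U_i\cap V$. Every answer remains correct, because each computed projection lies in $V$. The family remains $\kappa$-regular, because the subspaces have only become smaller and any unused directions are orthogonal to all of them.

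### 3.3 Convergence rates of processes with bounded weight

We begin with relaxation processes, for which the leading constant can be found exactly.

**Theorem 3.2** *Let $m\ge3$.*

(i) *For $\kappa\ge6$ and $n\ge1$, there are a $\kappa$-regular family of $m$ subspaces with $S=\{0\}$ and a unit vector $x^0$ with the following property. Every point $x$ formed by a relaxation process in $k\le n$ rounds satisfies*

$$\operatorname{dist}(x,S)\ge\rho^k,\qquad\rho=1-\frac{2m}{m-2}\,\kappa^{-2}+O(\kappa^{-4}).$$

(ii) *Let $0<c<2m/(m-2)$. There is a relaxation process with a fixed number $L$ of rounds which, for all sufficiently large $\kappa$, contracts the distance to $S$ by at least the factor $(1-c/\kappa^2)^L$ on every $\kappa$-regular family of $m$ subspaces.*

*Proof* (i) Apply Lemma 3.1 with $z=\rho$ and $x^0=e$. The point $x$ is a convex combination of vectors $R_we$ with $|w|\le k$. Hence $\|x\|\ge\langle x,e\rangle\ge\rho^k$.

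(ii) We average over non-backtracking walks, whose faster mixing on graphs was studied in [20]. Let $B_l$ be the mean of $R_w$ over all words of length $l$. Then $B_0=I$, $B_1=G$ and

$$mGB_l=(m-1)B_{l+1}+B_{l-1}\qquad(l\ge1).$$

So $B_l=\phi_l(G)$, where the polynomials $\phi_l$ obey the same recurrence and $\phi_l(1)=1$. The numbers $D_l=\phi_l'(1)$ satisfy $D_0=0$, $D_1=1$ and

$$(m-1)(D_{l+1}-D_l)=m+(D_l-D_{l-1}).$$

It follows that $D_l/l\to m/(m-2)$.

Put $\psi(z)=\frac{1+z}{2}\phi_l(z)$ and $L=l+1$, and fix $l$ so large that $2\psi'(1)>cL$. A relaxation process forms $\psi(G)x^0$ in $L$ rounds.

Choose $\eta>0$ such that $\psi$ is positive and increasing on $[1-\eta,1]$. Since $\|B_l\|\le1$, we have $|\phi_l|\le1$ on the spectrum of $G$. For large $\kappa$, the norm of $\psi(G)$ on $S^\perp$ is therefore at most

$$\max\{1-\eta/2,\psi(\lambda)\}=1-2\psi'(1)\kappa^{-2}+O(\kappa^{-4})\le(1-c/\kappa^2)^L . \qquad\square$$

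The theorem also rules out the accelerated rate $O(1/n^2)$ for the proximity function.

**Corollary 3.1** *For $m\ge3$ and $n\ge1$, there are $m$ subspaces and a point $x^0$ at distance $1$ from $S$ such that $p(x)\ge1/(162n)$ for every $x$ formed by a relaxation process in $n$ rounds.*

*Proof* Take $\kappa^2=36n$ in Theorem 3.2(i). By (2.2), $\rho^n\ge2/3$. Hence $p(x)\ge\|x\|^2/(2\kappa^2)\ge1/(162n)$. □

Next we determine how much negative coefficients can help. The polynomial estimate in the proof is a variant of the Markov-type inequalities for restricted coefficients of Borwein and Erdélyi [21].

**Theorem 3.3** *Let $m\ge3$, $\kappa\ge6$, $\Lambda\ge1$ and $0<\varepsilon\le1/2$, and put $\ell=\log(1/\varepsilon)$. The least $n$ with $E(n,\Lambda)\le\varepsilon$ lies between two positive absolute multiples of*

$$\kappa\ell+\frac{\kappa^2\ell^2}{\ell+\log\Lambda}. \tag{3.2}$$

*A gradient process attains this order.*

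*Proof* First we prove the lower bound. Suppose $E(n,\Lambda)\le\varepsilon$. By Theorem 3.1, some $f\in\mathcal F(n,\Lambda)$ satisfies $|f|\le\varepsilon$ on $[-1,1-\delta]$, where $\delta=1-\rho\le12/\kappa^2$. Lemma 2.1(ii) with $h=2$ gives $\ell\le2n\sqrt\delta$, so

$$n\ge\kappa\ell/7. \tag{3.3}$$

Now put $b=\ell+\log\Lambda$ and $h=b/n$. We must show that $n$ is at least a constant multiple of $\kappa^2\ell^2/b$.

If $h\ge2$, then $n\ge2n^2/b$, and (3.3) gives the claim. If $h\le2\delta$, then $n\ge\kappa^2b/24$, and the claim follows from $b\ge\ell$.

Let $2\delta<h<2$. On the complex disc $|z-1|\le2h$,

$$|f(z)|\le\Lambda(1+2h)^n\le\Lambda e^{2b}=\varepsilon e^{3b}.$$

Let $g$ be the Taylor polynomial of $f$ at $1$ of degree $d=\lceil2+3b/\log2\rceil\le9b$. Cauchy's estimates give $|f-g|\le\varepsilon e^{3b}2^{-d}\le\varepsilon/4$ for $|z-1|\le h$. Thus $g(1)=1$ and $|g|\le5\varepsilon/4$ on $[1-h,1-\delta]$. By Lemma 2.1(ii),

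$$\ell/2\le\ell-\log(5/4)\le9b\sqrt{8\delta/h}=9\sqrt{8\delta nb}.$$

Since $\delta\le12/\kappa^2$, this proves the claim.

Second, we prove the upper bound. Put $y(z)=(1+z)/2$. Then $\|y\|_1=1$, and $0\le y\le1-\kappa^{-2}$ on $[-1,\lambda]$. If $\log\Lambda<15\ell$, the polynomial $y^n$ with $n=\lceil\kappa^2\ell\rceil$ suffices. Otherwise put

$$d=\min\{\lfloor\log_6\Lambda\rfloor,\lceil3\kappa\ell\rceil\},\qquad l=\lceil8\kappa^2\ell^2/d^2\rceil,\qquad\beta=(1-\kappa^{-2})^l .$$

Then $d\ge6\ell$, so $l\le\kappa^2/2$. It follows that $1+l/\kappa^2\le1/\beta\le2$. Define

$$f=T_d(y^l/\beta)/T_d(1/\beta).$$

We have $f(1)=1$ and $\|f\|_1\le6^d\le\Lambda$. On $[-1,\lambda]$, Lemma 2.1(iii) gives

$$|f|\le2\exp\bigl(-d\sqrt{l/2}/\kappa\bigr)\le2\varepsilon^2\le\varepsilon .$$

Finally, $\deg f=dl\le d+8\kappa^2\ell^2/d$, which is at most an absolute multiple of (3.2). □

For fixed $\varepsilon$, a speed-up by a large factor $d$ therefore requires a weight exponential in $d$.

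### 3.4 Convergence rates of stationary processes

A stationary iteration with a negative coefficient can build up exponential weight, so Theorem 3.3 does not settle Algorithm 3.2. For this class we use three planes in $\Re^3$.

For $0<u\le1$, choose unit vectors $\nu_1(u),\nu_2(u),\nu_3(u)$ whose pairwise inner products equal $1-u$. Their Gram matrix $\Gamma_u$ has eigenvalues $3-2u,u,u$, with eigenvectors independent of $u$. Matrices of this form were used against cyclic coordinate descent in [13]. For $i=1,\dots,m$, let $R_i(u)$ be the reflection in the plane $\nu_i(u)^\perp$, where the index of $\nu$ is read modulo $3$.

**Lemma 3.2** *Let $J,s\ge1$ be integers. Let $T(u)=\sum_{w\in W_s}a_wR_w(u)$, where the real numbers $a_w$ sum to $1$. For some $j\in\{1,\dots,J\}$, the spectral radius of $T(j/J)$ is at least $1-135000\,s^2/J$.*

*Proof* Put

$$K=7500,\qquad D=18s^2,\qquad\xi_1=D/J,\qquad\eta=K\xi_1 .$$

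Suppose that all $J$ spectral radii are smaller than $1-\eta$. In particular, $\eta<1$. Let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric functions of the eigenvalues of $I-T(u)$.

First we find how these functions depend on $u$. In the basis $\nu_1,\nu_2,\nu_3$, the three reflections have matrices $I-2e_ie_i^T\Gamma_u$. Use the identity

$$I-R_iR_w=(I-R_i)+R_i(I-R_w)$$

and $\sum a_w=1$. They show that the matrix of $I-T(u)$ is $B(u)\Gamma_u$, where $B$ is a polynomial matrix of degree at most $s-1$. After the constant change of basis that diagonalizes $\Gamma_u$, two columns are divisible by $u$. Since $\sigma_k$ is the sum of the principal minors of order $k$, each $\sigma_k$ is a polynomial of degree at most $3s$, and

$$u\mid\sigma_2,\qquad u^2\mid\sigma_3 . \tag{3.4}$$

At the grid points $j/J$, the eigenvalues of $I-T$ have modulus at most $2$, so $|\sigma_k|\le12$. Every point of $[0,1]$ is within $1/J$ of the grid. Lemma 2.1(i) gives

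$$\max_{[0,1]}|\sigma_k|\le12+\xi_1\max_{[0,1]}|\sigma_k| .$$

As $\xi_1<1/2$, this maximum is at most $24$.

Change to the variable $\xi=Du\in[0,D]$, in which the grid consists of the positive multiples of $\xi_1$ up to $D$. By repeated use of Lemma 2.1(i), all derivatives of $\sigma_k$ with respect to $\xi$ are bounded by $24$. By (3.4) we may write $\sigma_1=\alpha$, $\sigma_2=\xi\beta$ and $\sigma_3=\xi^2\gamma$, where

$$\beta(\xi)=\int_0^1\sigma_2'(\tau\xi)\,d\tau,\qquad\gamma(\xi)=\int_0^1(1-\tau)\sigma_3''(\tau\xi)\,d\tau .$$

Thus $\alpha,\beta,\gamma$ and their first derivatives are bounded by $24$.

Next we use the location of the eigenvalues. At each grid point, the eigenvalues $\mu_1,\mu_2,\mu_3$ of $I-T$ have real parts greater than $\eta$. Hence the $\sigma_k$ are positive there, and

$$\sigma_1\ge\eta,\qquad\sigma_2\ge\eta\sigma_1,\qquad3\sigma_3\ge\eta\sigma_2,\qquad\sigma_3\le\sigma_1\sigma_2 . \tag{3.5}$$

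The first inequality is immediate. The second is clear for real eigenvalues, and replacing a conjugate pair by its real parts preserves $\sigma_1$ and decreases $\sigma_2$. The third follows from $\sigma_2/\sigma_3=\sum1/\mu_i\le3/\eta$. The fourth follows from $\sigma_1\sigma_2-\sigma_3=\prod_{i<j}(\mu_i+\mu_j)>0$.

Put $b=\beta(\xi_1)$. The first three inequalities of (3.5), applied at $\xi_1$, give

$$\xi_1\le\alpha(\xi_1)\le b,\qquad Kb/3\le\gamma(\xi_1)\le24 .$$

In particular $2b\le D$, so there is a grid point $\xi\in[b,2b]$. At this point the derivative bounds give

$$\alpha(\xi)\le49b,\qquad\beta(\xi)\le49b,\qquad\gamma(\xi)\ge(K/3-48)b=2452b .$$

The last inequality of (3.5) says that $\xi\gamma(\xi)\le\alpha(\xi)\beta(\xi)$. Hence $2452b^2\le2401b^2$, which contradicts $b>0$. □

We now pass to coefficients that depend on the iterate. The argument adapts the classical proof of the Perron–Frobenius theorem by Brouwer's theorem.

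**Theorem 3.4** *There is an absolute constant $C$ with the following property. For $m\ge3$ and $\kappa\ge6$, there is a $\kappa$-regular family of $m$ subspaces of $\Re^N$, with $N\le2\kappa^2$ and $S=\{0\}$, on which every stationary process (Algorithm 3.2) of depth $s\ge1$ with $Cs^2<\kappa^2$ has a unit starting point satisfying*

$$\operatorname{dist}(x^k,S)\ge\bigl(1-Cs^2/\kappa^2\bigr)^k\quad\text{for all }k\ge0 .$$

*Conversely, a stationary gradient process of depth $s$ contracts the distance to $S$ by at least the factor $(1+2s^2/\kappa^2)^{-1}$ on every $\kappa$-regular family of subspaces.*

*Proof* Put $J=\lfloor\kappa^2/5\rfloor\ge\kappa^2/10$ and $C=1350000$. Let $\Re^N$, with $N=9J$, be the space of tuples $x=(x_1,\dots,x_J)$ of real $3\times3$ matrices, with the Frobenius inner product. Define the subspaces through their reflections

$$R_ix=\bigl(R_i(j/J)\,x_j\bigr)_{j=1}^J .$$

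Each of the three normals occurs for at least $m/5$ indices $i$. Also $\sum_{i=1}^3\nu_i(u)\nu_i(u)^T\succeq uI$, since this matrix has the eigenvalues of $\Gamma_u$. Therefore

$$2p(x)\ge\frac{\|x\|^2}{5J}\ge\frac{\|x\|^2}{\kappa^2}.$$

So the family is $\kappa$-regular and $S=\{0\}$.

Let $\mathcal D$ be the compact convex set of positive semidefinite block diagonal matrices with $J$ blocks of order $3$ and trace $1$. For a point $x$, put $Y(x)=\operatorname{diag}(x_jx_j^T)$. Then $\operatorname{tr}Y(x)=\|x\|^2$, and every inner product $\langle R_vx,R_{v'}x\rangle$ is a linear function of $Y(x)$.

By condition (1), the coefficients of $\Phi$ at $x\ne0$ depend only on $Y=Y(x)/\|x\|^2\in\mathcal D$. Let $T_Y$ be the block diagonal matrix with blocks $\sum_wa_wR_w(j/J)$ for these coefficients, and put $\Psi(Y)=T_YYT_Y^T$. Then

$$Y(\Phi(x))=\|x\|^2\,\Psi\bigl(Y(x)/\|x\|^2\bigr). \tag{3.6}$$

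Take for $x$ the tuple of blocks of $Y^{1/2}$. Then (3.6) and condition (2) show that $\Psi$ is continuous on $\mathcal D$.

For $\epsilon>0$, apply Brouwer's theorem to the map

$$Y\mapsto\frac{\Psi(Y)+\epsilon I}{\operatorname{tr}(\Psi(Y)+\epsilon I)} .$$

We obtain $Y_\epsilon\in\mathcal D$ and $\tau_\epsilon>0$ with

$$\Psi(Y_\epsilon)+\epsilon I=\tau_\epsilon Y_\epsilon .$$

Hence $Y_\epsilon$ is positive definite, and $\|Y_\epsilon^{-1/2}T_{Y_\epsilon}Y_\epsilon^{1/2}\|^2\le\tau_\epsilon$ in the operator norm. The spectral radius of $T_{Y_\epsilon}$ is therefore at most $\sqrt{\tau_\epsilon}$. Lemma 3.2 gives $\sqrt{\tau_\epsilon}\ge1-Cs^2/\kappa^2$.

Let $\epsilon\to0$ along a sequence on which $Y_\epsilon$ converges to some $Y_*$. By continuity of $\Psi$,

$$\Psi(Y_*)=\tau Y_*,\qquad\sqrt\tau\ge1-Cs^2/\kappa^2>0 .$$

Choose $x^0$ with $Y(x^0)=Y_*$. By (3.6) and induction, $Y(x^k)=\tau^kY_*$. Taking traces gives $\|x^k\|=\tau^{k/2}$, which proves the lower bound.

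For the converse, take $\Phi=f(G)$ with

$$f(z)=T_s\Bigl(\frac{2z+1-\lambda}{1+\lambda}\Bigr)\Big/T_s\Bigl(\frac{3-\lambda}{1+\lambda}\Bigr).$$

Since $(3-\lambda)/(1+\lambda)\ge1+2/\kappa^2$, Lemma 2.1(iii) gives $|f|\le(1+2s^2/\kappa^2)^{-1}$ on $[-1,\lambda]$. □

## 4 Examples

**Example 4.1** With $A=I$ and exact projections, the iteration of Dang and Xue [2] is

$$y^k=\sum_i\alpha_iP_{C_i}(x^k-\gamma Fx^k),\qquad x^{k+1}=x^k-t_k\bigl(x^k-y^k+\gamma(Fy^k-Fx^k)\bigr),$$

where $F=\sum_j\beta_j(I-P_{Q_j})$. For constant $t_k$, it is a stationary process of depth $3$. When $t+r\ge3$, Theorem 3.4 shows that no constant choice of its parameters has a worst-case rate better than $1-O(\kappa^{-2})$.

The half-space version with variable $t_k\in(0,2)$ is covered when $t\ge3$. Let every $Q_j$ be the whole space, and describe each $C_i$ by its distance function. Then $F=0$, and the half-space projections of $x^k$ are exact. The iteration becomes a relaxation process for $C_1,\dots,C_t$, so Theorem 3.2 applies.

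**Example 4.2** The following are relaxation processes:

- sequential and block-iterative projections with any control and any parameters in $[0,2]$ [3];
- string averaging [4];
- the cyclic Douglas–Rachford method [5];
- Halpern's anchoring [6], or averaging of iterates, applied to any of these.

All of them obey Theorem 3.2(i) and Corollary 3.1.

An inertial step $y+\theta_k(y-y')$, with $\theta_k\ge0$, multiplies the largest weight by at most $1+2\theta_k$. By Theorem 3.3, inserting such steps reduces the worst-case number of rounds by at most a factor $O(1+\sum_k\theta_k)$.

**Example 4.3** Consider Pierra's extrapolated step [7],

$$x\mapsto x-\tau\,\frac{2p(x)}{\|\nabla p(x)\|^2}\nabla p(x),$$

with fixed $\tau$. It is a stationary process of depth $1$. The Gearhart–Koshy line search for cyclic projections [8] is a stationary process of depth $m$. Both can take very long steps. By Theorem 3.4, for fixed $m\ge3$ neither has a worst-case rate better than $1-O(\kappa^{-2})$.

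**Example 4.4** Let $\kappa=100$. For two subspaces with $\sin(\theta/2)=1/\kappa$, the formula of [9] gives an asymptotic factor of about $0.9802$ per round. This corresponds to about $700$ rounds for six digits. For three subspaces, (2.1) gives $\rho\approx0.9994$. On the instance of Theorem 3.2, every relaxation process needs about $23{,}000$ rounds or more for the same accuracy.

## 5 Conclusion

For two subspaces, a non-gradient direction alone gives the square-root speed-up. For three or more, the worst-case gain over the best gradient process is only a constant factor, both for processes of a given weight and for the stationary processes of Algorithm 3.2. For relaxation processes the limiting gain over the gradient iteration is exactly $m/(m-2)$.

The results do not exclude acceleration by momentum, by lifting to a product space, or by nonstationary long steps. Nor does Theorem 3.4 cover discontinuous rules. Theorem 3.3 does show that any such method, if built from reflections and affine combinations, must reach a weight exponential in $\kappa$ in order to halve the error in $O(\kappa)$ rounds on all instances. We leave open whether the intermediate orders in (3.2) are attained for general convex sets.
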